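\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rfix}{\mathcal{R}^{\mathrm{fix}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Conservation by Importance Sampling:\\
A Short Proof of the Coordination-Memory Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product law conditioned on an additive budget can be approximated by mixing
finite-state samplers, each of which meets the budget on every run. Zhang and
Alanwar showed that the exponential growth rate of the number of $S$-state
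samplers needed is comparable to a killed spectral profile. It therefore has
order $S^{-2/r}$ for a budget of rank $r$. We give a short, self-contained proof
of their whole theorem, including position-dependent laws and the binary
constants. The samplers come from random weights whose mean is exactly one on
every word, so conditioning on the budget is a single division. Periodic resets
make the logarithm of a weight a sum of independent terms, so no mixing estimate
is needed. One cubic Taylor bound then gives both the general and the binary
upper bound. The argument also lowers the general upper constant by a factor
$4q$, where $q$ is the alphabet size.
\end{abstract}

\section{Introduction}

A machine that must print $m$ random bits, exactly half of them ones, can keep a
running count. If it has only $S$ states, it must confine that count to a narrow
tube fixed in advance, and it then reaches an exponentially small fraction of
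the balanced words. Approximating the uniform law takes a library of such
machines, called plans, one of which is chosen before printing starts. The
question is how large the library must be.

\citet[Theorem~1]{za} determined the exponential rate, up to constant factors,
for general additive budgets. Their converse is short, and most of their work
goes into the construction. They couple the source to an auxiliary word,
condition the pair on the budget, and control the information density of the
conditioned pair by concentration for Markov chains. Position-dependent laws and
the binary constant each require a further argument.

We keep their converse and their local resampling rule, and simplify the rest in
three ways:
\begin{itemize}
\item We draw the tubes from a product law of our choosing and correct by
importance weights. The true law of the auxiliary word is never needed, and
neither is a conditioned information density.
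\item We use this freedom to make every $n$th step of a tube uniform on a finite
set. Such a step erases the position of the word inside the tube. Hoeffding's
inequality then handles identical and position-dependent laws together.
\item We bound the resulting rate by one scalar inequality, which also gives the
binary constant. The exponent $-2/r$ follows by averaging over translations.
\end{itemize}
Table~\ref{tab:compare} lists the steps that disappear. Beyond elementary
calculus and probability, the proof uses only Hoeffding's inequality and the
largest eigenvalue of a path.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{.19\textwidth}p{.47\textwidth}p{.27\textwidth}@{}}
\toprule
Step & \citet[Apps.~E--F]{za} & This paper\\
\midrule
Auxiliary word & Its exact law; a tail bound for the posterior of the initial
state & Not needed\\
Budget & Conditioned information density; a tail bound for the posterior of the
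endpoint & Divide by $P(E_m)$\\
Concentration & Connected state set, aperiodicity, Perron--Frobenius tilting &
Independent blocks\\
Varying laws & Doeblin minorization, blocking, martingale bound &
No extra argument\\
Binary constant & Entropy expansion, boundary terms, Riemann sum &
A third moment vanishes\\
Rank exponent & Comparison paths and the Nash inequality &
Average over a box\\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}
\label{tab:compare}
\end{table}

\section{The coordination-memory law}

\paragraph{Target.}
Each symbol $a\in[q]$ carries a vector $v_a\in\mathbb Z^d$. The differences
$v_a-v_{a'}$ generate a lattice $L\cong\mathbb Z^r$. Subtracting $v_1$ from all
the vectors, we may assume $v_a\in L$. For a word $x\in[q]^m$ put
$s_t(x)=v_{x_1}+\dots+v_{x_t}$. Let $P=p_{m,1}\otimes\dots\otimes p_{m,m}$ and
$E_m=\{x:s_m(x)=\ell_m\}$. We assume throughout that
\[
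 p_{m,t}(a)\ge\eta>0\quad\text{for all }m,t,a,
 \qquad P(E_m)=2^{-o(m)}.
\]
The target is $P_m=P(\,\cdot\mid E_m)$. Limits are taken along the lengths $m$
for which it is defined.

\paragraph{Execution model.}
A \emph{plan} draws an initial state $\sigma_0$. At time $t$ it draws an output
$x_t$ and a new state $\sigma_t$ from a kernel
$W_t(x_t,\sigma_t\mid\sigma_{t-1})$. Its output must lie in $E_m$ with
probability one. It has \emph{width $S$} if at most $S$ states have positive
probability at each time. We identify a plan with its output law. Let
$K_m(S,\varepsilon)$ be the least number of width-$S$ plans having a mixture
within total variation $\varepsilon$ of $P_m$. The \emph{selector rate} is
\[
 \Rfix(S)=\inf_{\varepsilon_m\downarrow0}\ \limsup_{m\to\infty}
 \frac1m\log_2K_m(S,\varepsilon_m).
\]

\subsection{Core result: the spectral law}

Functions on $L$ are real and finitely supported, $\|\cdot\|$ is the $\ell^2$
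norm, and $H$ is entropy in nats. Write $\tau_uf(z)=f(z-u)$. For a law $p$ on
$[q]$ with least mass $p_{\min}>0$, put $T_p=\sum_ap_a\tau_{v_a}$. The two usual
formulas for a variance give
\begin{equation}\label{eq:energy}
 \cE_p(f):=\sum_{y\in L}\Var_{a\sim p}f(y-v_a)
 =\|f\|^2-\|T_pf\|^2
 =\frac12\sum_{a,a'}p_ap_{a'}\|f-\tau_{v_a-v_{a'}}f\|^2 .
\end{equation}
The \emph{killed spectral profile} is
\[
 \Lambda_{p,v}(S)=\inf\{\cE_p(f):\|f\|=1,\ |\supp f|\le S\}.
\]
Zhang and Alanwar define it as one minus the supremum of the spectral radii of
the difference walk $T_p^*T_p$ restricted to at most $S$ points. The definitions
agree by the Rayleigh principle. Since $\cE_p(|f|)\le\cE_p(f)$, the infimum may
be taken over $f\ge0$.

\begin{theorem}[Spectral law]\label{thm:main}
The following hold for every integer $S\ge1$.
\begin{enumerate}
\item[(i)] If every $p_{m,t}$ equals $p$, then
\[
 \frac{\Lambda_{p,v}(S)}{2\ln2}\le\Rfix(S)
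 \le\frac{2\Lambda_{p,v}(S)}{p_{\min}\ln2}.
\]
\item[(ii)] If $r\ge1$, then $\Rfix(S)=\Theta(S^{-2/r})$, whether or not the
$p_{m,t}$ are equal. The constants depend only on $\eta$ and the vectors $v_a$.
\item[(iii)] For the uniform law on balanced binary words,
\[
 -\log_2\cos\frac{\pi}{2S+1}\le\Rfix(S)
 \le\frac1{\ln2}\Bigl(1-\cos\frac{\pi}{S+1}\Bigr).
\]
As $S\to\infty$, the two sides are asymptotic to $\frac{\pi^2}{8\ln2}S^{-2}$ and
$\frac{\pi^2}{2\ln2}S^{-2}$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{za}. That theorem has $8q$ in place of the
numerator $2$ in (i), and states (iii) for odd $S$ with an asymptotic upper
bound.

\paragraph{Proof roadmap.}
The theorem follows from four statements, proved in full in the appendices. The
first is the converse of Zhang and Alanwar: a walk confined to $S$ points at
each time loses $\ell^2$ norm at every step.

\begin{proposition}[Converse]\label{prop:converse}
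Suppose that $\|\mathbf 1_AT_{p_{m,t}}f\|\le\theta\|f\|$ for all $m,t$ whenever
$|A|\le S$ and $|\supp f|\le S$. Then $\Rfix(S)\ge-\log_2\theta$.
Proved in App.~\ref{app:converse}.
\end{proposition}

The second is the construction. Any law on $S$ points can serve as the
cross-section of a tube, and its price is the entropy it gains in one step of
the walk.

\begin{proposition}[Entropy-increment bound]\label{prop:tubes}
For every probability law $h$ on $L$ with $|\supp h|\le S$,
\[
 \Rfix(S)\ln2\le\sup_{m,t}\,\bigl\{H(T_{p_{m,t}}h)-H(h)\bigr\}.
\]
Proved in App.~\ref{app:tubes}.
\end{proposition}

The last two compare this gain with the energy \eqref{eq:energy} and estimate
the least energy.

\begin{lemma}[Entropy and energy]\label{lem:entropy}
If $f\ge0$ and $\|f\|=1$, then $H(T_p(f^2))-H(f^2)\le\kappa\,\cE_p(f)$ with
$\kappa=2/p_{\min}$. For $p=(\frac12,\frac12)$ one may take $\kappa=2$.
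Proved in App.~\ref{app:entropy}.
\end{lemma}

\begin{lemma}[Rank exponent]\label{lem:rank}
Let $r\ge1$ and $p_{\min}\ge\eta$. Then
$\Lambda_{p,v}(S)\ge(\eta/r)^2(2S)^{-2/r}$. Moreover, there is a unit vector
$f\ge0$ with $|\supp f|\le S$, independent of $p$, such that
$\cE_p(f)\le C_vS^{-2/r}$. Here $C_v$ depends only on the vectors $v_a$.
Proved in App.~\ref{app:rank}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\lambda=\inf_{m,t}\Lambda_{p_{m,t},v}(S)$. By \eqref{eq:energy},
Proposition~\ref{prop:converse} applies with $\theta=\sqrt{1-\lambda}$, and
$-\ln\theta\ge\lambda/2$. Now let $f\ge0$ be a unit vector on at most $S$
points. Apply Proposition~\ref{prop:tubes} with $h=f^2$, and then
Lemma~\ref{lem:entropy}. Together these give
\begin{equation}\label{eq:sandwich}
 \frac\lambda2\le\Rfix(S)\ln2\le\kappa\sup_{m,t}\cE_{p_{m,t}}(f),
\end{equation}
with $\kappa=2/\eta$ in general and $\kappa=2$ for fair bits. For (i), take
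$\eta=p_{\min}$ and the infimum over $f$. For (ii), insert
Lemma~\ref{lem:rank}.

In (iii) the steps are $0$ and $1$, and $P(E_m)\ge1/(m+1)$. Let $f(j)$ be
proportional to $\sin\frac{\pi j}{S+1}$ for $1\le j\le S$, and zero elsewhere.
On its support $f(j-1)+f(j+1)=2\cos\bigl(\frac\pi{S+1}\bigr)f(j)$, so
\[
 \cE_p(f)=\tfrac14\|f-\tau_1f\|^2=\tfrac12\Bigl(1-\cos\frac\pi{S+1}\Bigr).
\]
Thus \eqref{eq:sandwich} gives the upper bound. For the lower bound, the matrix
of $2T_p$ joins input $z$ to outputs $z$ and $z+1$, so its bipartite graph is an
infinite path. Keeping at most $S$ inputs and $S$ outputs leaves a union of
paths on at most $2S$ vertices. The norm of the remaining matrix is the largest
eigenvalue of this graph, which is at most $2\cos\frac\pi{2S+1}$. Apply
Proposition~\ref{prop:converse} with $\theta=\cos\frac\pi{2S+1}$. The
asymptotics follow from $-\ln\cos u\sim1-\cos u\sim u^2/2$ as $u\to0$.
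\end{proof}

\paragraph{Constants and extensions.}
Lemma~\ref{lem:entropy} holds for any $\kappa$ such that
$\Ent_p(\varphi^2)\le\kappa\Var_p\varphi$ for all $\varphi\ge0$ on $[q]$, where
$\Ent$ is defined in App.~\ref{app:entropy}. For $p_{\min}<\frac12$, the least
such constant is $\ln(1/p_{\min}-1)/(1-2p_{\min})$ \citep[Theorem~A.1]{dsc}. It
may therefore replace $2/p_{\min}$ in (i). Our proof of
Theorem~\ref{thm:main} does not use this refinement.

\section{Finite-scale checks}

For fair bits and $S=1,2,3$, the law $h=f^2$ used in (iii) is binomial with
$S-1$ trials. Its entropy increment can be computed by hand and compared with
the two bounds. All entries below are in bits.
\begin{center}\small
\begin{tabular}{@{}cccc@{}}
\toprule
$S$ & Lower bound in (iii) & Entropy increment & Upper bound in (iii)\\
\midrule
1 & $1$ & $1$ & $1.443$\\
2 & $0.306$ & $0.5$ & $0.721$\\
3 & $0.150$ & $0.311$ & $0.423$\\
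\bottomrule
\end{tabular}
\end{center}
At $S=1$ every plan prints a single word, and both propositions give the exact
rate.

\section{Related work and conclusion}

\paragraph{Exact-support generation.}
The model and the spectral law are due to \citet{za}, whose proof is the only
earlier one we know. Appendix~\ref{app:converse} and the path argument in (iii)
restate their converse and their backward recursion. The choice $h=f^2$, the
binary sine profile, and rule \eqref{eq:rule} between resets also come from
their paper. For a scalar resource, the same rule and the entropy increment
appear earlier in \citet[Theorem~3]{lkm}. There they describe the optimal
policy and leakage rate of a battery that hides a household's electricity use.

\paragraph{Borrowed tools.}
The truncated second-moment estimate in App.~\ref{app:tubes} is the standard one
from channel resolvability \citep{hv}, and Zhang and Alanwar use it too. We
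apply it in importance-sampling form, as in \citet{cd}, which leaves the
sampling law free. Inequality \eqref{eq:lsi} is a logarithmic Sobolev inequality
\citep{dsc}, and its fair binary case is the two-point inequality of
\citet{gross}. \citet{fi} also reach a logarithmic Sobolev inequality through a
cubic one, on cycles. The averaging in App.~\ref{app:rank} is the method of
\citet{csc}. Our contribution is the use of weighted tubes with resets, and the
observation that \eqref{eq:lsi} then yields all three upper bounds.

\paragraph{Conclusion.}
One construction, analyzed with independent sums, proves achievability in every
case of the spectral law. It leaves the factor four between the binary
asymptotic constants unchanged.

\appendix

\section{Plans and the spectral converse}\label{app:converse}

\begin{lemma}[States and partial sums]\label{lem:plans}
Call a measure on words \emph{$S$-narrow} if each $s_t$ takes at most $S$ values
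on its support.
\begin{enumerate}
\item[(a)] Every width-$S$ plan is $S$-narrow.
\item[(b)] Every nonzero $S$-narrow measure of the form
$\nu(x)=\mathbf 1_{E_m}(x)\prod_{t}\phi_t(s_{t-1}(x),x_t)$, with $\phi_t\ge0$,
is a positive multiple of a width-$S$ plan.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $\sigma_t$, the variables $s_t$ and $s_m-s_t$ are independent and have
constant sum $\ell_m$. Both are therefore constant, so $\sigma_t$ determines
$s_t$.

(b) Put $F_m=\mathbf 1_{\{\ell_m\}}$ and
$F_{t-1}(s)=\sum_a\phi_t(s,a)F_t(s+v_a)$. Start in state $0$. At time $t$, from
state $s$, print $a$ with probability $\phi_t(s,a)F_t(s+v_a)/F_{t-1}(s)$ and
move to $s+v_a$. These probabilities multiply to $\nu(x)/F_0(0)$. The state at
time $t$ is $s_t(x)$, which takes at most $S$ values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $Q$ be a width-$S$ plan and let $A_t$ be the set of values of $s_t$ on its
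support, so $|A_t|\le S$. Put
$u_t(z)=P\{s_1\in A_1,\dots,s_t\in A_t,\ s_t=z\}$. Then $u_0=\mathbf 1_{\{0\}}$
and $u_t=\mathbf 1_{A_t}T_{p_{m,t}}u_{t-1}$. Hence
\[
 P(\supp Q)\le u_m(\ell_m)\le\|u_m\|\le\theta^m .
\]
If a mixture of $K$ plans is within $\varepsilon$ of $P_m$, the union of their
supports has $P$-mass at least $(1-\varepsilon)P(E_m)$. Thus
$K\ge(1-\varepsilon)P(E_m)\theta^{-m}$, and $P(E_m)=2^{-o(m)}$ gives the claim.
\end{proof}

\section{Achievability by weighted tubes}\label{app:tubes}

\begin{proof}[Proof of Proposition~\ref{prop:tubes}]
Let $c$ be the supremum in the statement. Concavity of entropy gives $c\ge0$.
Translate $h$ so that $D=\supp h$ contains $0$, and put
\[
 J=\{z+v_a-z':z,z'\in D,\ a\in[q]\}.
\]
Fix $\delta>0$ and an integer $n$ with $\ln|J|<\delta n$. Call the times
$1,n+1,2n+1,\dots$ \emph{resets}. Let $\mu_t$ be uniform on $J$ if $t$ is a
reset, and otherwise let it be the law of $v_a$ for $a\sim p_{m,t}$. Put
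$\mu=\mu_1\otimes\dots\otimes\mu_m$ and let $g_t=\mu_t*h$. For $y=z+v_a$ with
$z\in D$,
\begin{equation}\label{eq:g}
 g_t(y)=1/|J|\ \text{ at a reset},\qquad
 g_t(y)=T_{p_{m,t}}h(y)\ge\eta\min_Dh\ \text{ otherwise}.
\end{equation}

\paragraph{Each tube gives a plan.}
A sequence $b\in L^m$ describes the tube whose section at time $t$ is
$b_1+\dots+b_t+D$. The position of a word $x$ relative to the tube is
$z_t=s_t(x)-(b_1+\dots+b_t)$. Thus $z_0=0$, and $z_t=y_t-b_t$ with
$y_t=z_{t-1}+v_{x_t}$. Define
\[
 w_b(x)=\prod_{t=1}^m\frac{h(z_t)}{g_t(y_t)},
\]
where the $t$th factor is read as zero if $z_{t-1}\notin D$. For fixed $b$, that
factor depends only on $s_{t-1}(x)$ and $x_t$, and it vanishes unless
$z_t\in D$. By Lemma~\ref{lem:plans}(b), the measure $w_bP_m$ is zero or a
positive multiple of a width-$S$ plan.

\paragraph{The weights have mean one.}
Fix $x$ and draw $b_1,\dots,b_m$ in turn with probabilities
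\begin{equation}\label{eq:rule}
 \frac{\mu_t(b_t)\,h(y_t-b_t)}{g_t(y_t)} .
\end{equation}
These sum to one by the definition of $g_t$, and they keep $z_t$ in $D$. The
sequence $b$ is drawn with probability $\mu(b)w_b(x)$. Hence
\begin{equation}\label{eq:mean}
 \sum_b\mu(b)w_b(x)=1\qquad\text{for every }x.
\end{equation}

\paragraph{Large weights contribute little.}
Consider the probability law $\widetilde P(x,b)=P(x)\mu(b)w_b(x)$. Under it,
$x_t\sim p_{m,t}$ is independent of the past. Given the past and $x_t$, rule
\eqref{eq:rule} sets $z_t=z\in D$ with probability
\[
 h(z)\,\frac{\mu_t(y_t-z)}{g_t(y_t)} .
\]
At a reset this equals $h(z)$, so $z_t$ is a fresh sample from $h$. At any other
time, if $z_{t-1}\sim h$ then $y_t\sim g_t$, and averaging the display over
$y_t$ gives $h(z)$ again. By induction, $z_t\sim h$ for all $t\ge1$.

Write $\ln w_b(x)=\sum_t\xi_t$ with $\xi_t=\ln h(z_t)-\ln g_t(y_t)$. At a reset,
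$\xi_t=\ln(|J|h(z_t))\le\ln|J|$. At other times, $\xi_t$ has mean
$H(g_t)-H(h)\le c$. The mean of $\sum_t\xi_t$ is therefore at most
$mc+\lceil m/n\rceil\ln|J|$, which is at most $m(c+\delta)$ for large $m$.

Cut the sum just before each reset. Every block is generated from its own fresh
sample of $h$, with no other input from earlier times, so the block sums are
independent. By \eqref{eq:g} they lie in $[-B,B]$ for some $B>0$ independent of
$m$. Hoeffding's inequality \citep{hoeffding} says that a sum of $k$ independent
variables in $[-B,B]$ exceeds its mean by $u>0$ with probability at most
$e^{-u^2/(2kB^2)}$. Here $k\le m$. With $M=e^{m(c+2\delta)}$, we obtain for
large $m$
\begin{equation}\label{eq:tail}
 \widetilde P\{w_b(x)>M\}\le e^{-\delta^2m/(2B^2)}.
\end{equation}

\paragraph{Sampling the library.}
Draw $K=\lceil e^{m(c+3\delta)}\rceil$ independent sequences from $\mu$, and let
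$\bar w$ be the average of their weights. Fix $x$ and split each weight as
$w\mathbf 1\{w\le M\}+w\mathbf 1\{w>M\}$. By \eqref{eq:mean}, the means of the
two parts add to one, and the first part has variance at most $M$. The average
of the second parts is nonnegative, so its mean absolute deviation is at most
twice its mean. Therefore
\[
 \E|\bar w(x)-1|\le\sqrt{M/K}+2\sum_b\mu(b)w_b(x)\mathbf 1\{w_b(x)>M\}.
\]
Sum against $P_m(x)\le P(x)/P(E_m)$ and use \eqref{eq:tail}:
\[
 \E\|\bar wP_m-P_m\|_1\le
 \frac{e^{-\delta m/2}+2e^{-\delta^2m/(2B^2)}}{P(E_m)}
 =:\varepsilon_m\longrightarrow0 .
\]
For large $m$, fix a sample whose $\ell^1$ error is at most $\varepsilon_m<1$.
The mass of $\bar wP_m$ is within $\varepsilon_m$ of one, so normalizing moves
it by at most $\varepsilon_m$ in $\ell^1$. The result is a mixture of at most
$K$ width-$S$ plans within total variation $\varepsilon_m$ of $P_m$. Using the
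nonincreasing errors $\sup_{k\ge m}\varepsilon_k$, we conclude that
$\Rfix(S)\ln2\le c+3\delta$. Let $\delta\to0$.
\end{proof}

\section{The entropy cost}\label{app:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Expectations here are over $a\sim p$. For $\varphi:[q]\to[0,\infty)$ put
$\Ent(\varphi^2)=\E[\varphi^2\ln\varphi^2]-\E[\varphi^2]\ln\E[\varphi^2]$, with
$0\ln0=0$. Let $\varphi_y(a)=f(y-v_a)$. Since $\E\varphi_y^2=T_p(f^2)(y)$,
\[
 H(T_p(f^2))-H(f^2)=\sum_y\Ent(\varphi_y^2),\qquad
 \cE_p(f)=\sum_y\Var\varphi_y .
\]
It suffices to prove
\begin{equation}\label{eq:lsi}
 \Ent(\varphi^2)\le\kappa\Var\varphi .
\end{equation}
This is trivial for $\varphi=0$. Both sides are homogeneous of degree two, so we
may assume $\varphi=1+u$ with $\E u=0$. The function $\psi(s)=s^2\ln s^2-s^2+1$
is nonnegative and continuous on $[0,\infty)$. It satisfies
$\psi(1)=\psi'(1)=0$, $\psi''(1)=\psi'''(1)=4$, and $\psi''''(s)=-4/s^2<0$ for
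$s>0$. Taylor's theorem gives
\[
 \Ent(\varphi^2)=\E\psi(\varphi)-\psi\bigl(\sqrt{\E\varphi^2}\bigr)
 \le\E\psi(1+u)\le2\,\E u^2+\tfrac23\,\E u^3 .
\]
Since $\varphi\ge0$ has mean one, $u\le1/p_{\min}-1$. The right side is
therefore at most $(2/p_{\min})\E u^2$. For a fair bit the two values of $u$ are
opposite, so $\E u^3=0$ and $\kappa=2$ suffices.
\end{proof}

\section{The intrinsic-rank profile}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For the lower bound, let $f\ge0$ be a unit vector on at most $S$ points. Choose
linearly independent $e_1,\dots,e_r$ among the differences $v_a-v_{a'}$. By
\eqref{eq:energy}, $\|f-\tau_{e_i}f\|\le\sqrt{\cE_p(f)}/\eta$ for each $i$.
There are at least $2S$ distinct vectors $u=\sum_ik_ie_i$ with integers
$0\le k_i\le(2S)^{1/r}$. On the other hand,
\[
 \sum_{u\in L}\langle f,\tau_uf\rangle=\Bigl(\sum_zf(z)\Bigr)^2\le S .
\]
So one of these vectors has $\langle f,\tau_uf\rangle\le\frac12$. For this $u$,
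the triangle inequality gives
\[
 1\le\|f-\tau_uf\|\le\sum_ik_i\|f-\tau_{e_i}f\|
 \le r(2S)^{1/r}\sqrt{\cE_p(f)}/\eta ,
\]
which is the claimed bound.

For the upper bound, identify $L$ with $\mathbb Z^r$ and put
\[
 \Delta=\max_{a,a'}\|v_a-v_{a'}\|_\infty,\qquad
 N=\Bigl\lfloor\frac{S^{1/r}+1}2\Bigr\rfloor\ge\frac{S^{1/r}}4,\qquad
 f(z)=\max\{N-\|z\|_\infty,0\}.
\]
The function $f$ is $1$-Lipschitz and is supported on $(2N-1)^r\le S$ points. By
\eqref{eq:energy}, $\cE_p(f)\le\Delta^2(2N)^r$ for every $p$. Also $f\ge N/2$ on
at least $N^r$ points, so $\|f\|^2\ge N^{r+2}/4$. Hence
\[
 \cE_p(f/\|f\|)\le2^{r+2}\Delta^2N^{-2}\le2^{r+6}\Delta^2S^{-2/r}.\qedhere
\]
\end{proof}

\end{document}
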